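# A BATCH MEMORY CAN CONFINE DUAL MEMORY RETRIEVAL TO BOUNDED ENTROPY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The spectral family of dual memory retrieval compares two views through two powers of a second moment. Its stability analysis uses the second moment of the whole distribution, whereas training uses that of a batch. We show that the difference can decide whether distinct images keep distinct representations. We treat the representations as free points on the sphere in $\mathbb R^d$, with coinciding views and a positivized memory, and average the update over random batches of any fixed size $B\ge2$. Let the positive be retrieved at an exponent in $(0,1)$ and the view at any larger exponent. From almost every initialization, $N$ images then converge onto $O(\log^{d-1}N)$ distinct lines, and the entropy of the limit is bounded independently of $N$. The constants depend on $d$, $B$ and the parameters of the loss. With the positive at exponent zero, the same holds when the other exponent lies in $(1,2)$. When it lies in $(0,1)$, the lines instead become uniformly distributed as $N$ grows. In explicit examples the images merge onto $d$ lines while the effective rank is maximal.

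## 1 INTRODUCTION

Contrastive learning should bring two views of an image together and keep different images apart. Dual memory retrieval (DMR) expresses both aims through retrievals from a memory of the representation distribution (Anonymous, 2026). In its spectral family the memory is a positivized second moment $F$. A view $z$ with positive $z^+$ receives the gradient $\beta F^{s}z-F^{\tau}z^+$, where $\beta>0$ is a weight and the exponents $\tau$ and $s=\tau+\Delta\tau$ are called levels. The spectral contrastive loss (HaoChen et al., 2021) sits at the levels $(0,1)$, and DirectPred (Tian et al., 2021) is placed at $(1/2,1)$.

The analysis of DMR determines when an empty direction regains variance. It assumes a *population memory*, in which $F$ is computed from the whole distribution, and its Appendix G asks what changes when $F$ is estimated on a batch. Under a population memory, convexity of one scalar function makes every isotropic configuration stable, including configurations in which all images are distinct. A natural strengthening would say that some well-spread configuration stays stable under a *batch memory*, at least for a large batch or a large weight.

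We show that this strengthening is impossible on a large set of levels. In the free-point model with coinciding views, fix any batch size $B\ge2$, weight and positivization, and let $0<\tau<1$ and $s>\tau$. Every stable configuration of the averaged update then has entropy bounded by a constant, however many images there are. Different images converge to exactly the same representation. We call this *merging*. It can occur at an isotropic second moment, where no measure of rank detects it.

**Contributions.** All statements concern the model of Section 3.1.

- For an explicit set of levels, which includes $(1/2,1)$, we prove that every stable configuration of $N$ images has $O(\log^{d-1}N)$ distinct lines and entropy $O(1)$ (Theorem 1).
- At $\tau=0$ we locate a transition at $s=1$, the level of the spectral contrastive loss. Stable configurations become uniform over lines for $0<s<1$ (Theorem 2) and merge for $1<s<2$.
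- On part of the merging range we find the global minimizers exactly, for batches drawn with replacement and $N$ divisible by $d$. They occupy $d$ orthogonal lines equally (Proposition 2).

## 2 RELATED WORK

**Contrastive learning.** Wang & Isola (2020) relate InfoNCE to uniformity on the sphere as the number of negatives grows. Koromilas et al. (2024) compare the batch and asymptotic optima of contrastive losses. At the levels $(0,1)$ the energy below reduces to the frame potential, whose local minimizers are tight frames when $N\ge d$ (Benedetto & Fickus, 2003). At fractional levels it couples all $B$ members of a batch and depends on more than the second moment.

**Energies on spheres.** Transitions between uniform and discrete optimizers go back to Björck (1956). Carrillo et al. (2017) prove discreteness of minimizers for mildly repulsive pair potentials. The closest result is that of Bilyk et al. (2021). For analytic pair potentials that are not positive definite up to a constant, they show that the support of a minimizer has empty interior. They also obtain a discrete minimizer when only finitely many Gegenbauer coefficients are positive. For kernels with more inputs, conditional positive definiteness makes the uniform measure a minimizer (Bilyk et al., 2022), and some volume energies have discrete optimizers (Bilyk et al., 2023).

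These results concern optimizers among probability measures. Theorem 1 treats an energy with $B$ inputs and counts the distinct points of every second-order stationary configuration, so it covers the limits of the flow. Its counting step uses the combination of Taylor approximation and Bézout's theorem familiar from Yomdin (1983). Theorem 2 applies the positive definiteness idea of Bilyk et al. (2022) to stable configurations. Proposition 2 is an application of an inequality of Lieb (1973) in the form given by Tropp (2012).

## 3 STABLE CONFIGURATIONS UNDER A BATCH MEMORY

### 3.1 THE BATCH FLOW

Fix integers $d,B\ge2$, a weight $\beta>0$, a positivization $\epsilon>0$ and distinct levels $\tau,s\ge0$. Constants $c,C>0$ may depend on these six parameters and may change from line to line. They never depend on the number $N\ge B$ of images or on the configuration.

A *configuration* is a list $z_1,\dots,z_N\in\mathbb S^{d-1}$, with empirical distribution $\mu$ and second moment $\Sigma$. The two views of each image coincide, as in Corollary 1 of Anonymous (2026). A batch $x_1,\dots,x_B$ has the memory state

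$$F=\lambda_\varnothing I+\alpha\sum_{a=1}^B x_ax_a^\top,\qquad \lambda_\varnothing:=\frac{\epsilon}{1+d\epsilon},\quad \alpha:=\frac1{B(1+d\epsilon)}.$$

Put

$$H(\lambda):=\frac{\beta\lambda^{1+s}}{1+s}-\frac{\lambda^{1+\tau}}{1+\tau},\qquad \Phi(x_1,\dots,x_B):=\operatorname{tr}H(F).$$

The DMR gradient of $x_a$ is $H'(F)x_a=\nabla_{x_a}\Phi/(2\alpha)$. Draw the indices $i_1,\dots,i_B$ of a batch uniformly, either with or without replacement. Averaging the tangential update gives the *batch flow*

$$\dot z_i=-\frac1{2\alpha}(I-z_iz_i^\top)\nabla_{z_i}\mathcal E_N,\qquad \mathcal E_N:=\mathbb E\,\Phi(z_{i_1},\dots,z_{i_B}).\tag{1}$$

**Definition 1 (Stable configuration).** *A configuration is stable when, on $(\mathbb S^{d-1})^N$, the gradient of $\mathcal E_N$ vanishes and its Hessian is positive semidefinite.*

The energy is real analytic because $\epsilon>0$, so every trajectory of (1) converges (Łojasiewicz, 1984). On a compact manifold, the initial points whose limit has a negative Hessian eigenvalue form a null set (see Geshkovski et al., 2025, Appendix A). *Almost every trajectory therefore converges to a stable configuration.*

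The energy does not distinguish $z_i$ from $-z_i$, so we count lines. The *mass* of a line is the fraction of the images on it. The *entropy* of a configuration with masses $m_j$ is $\sum_jm_j\log(1/m_j)$. Counting points instead of lines adds at most $\log2$.

### 3.2 MERGING AND SPREADING

The behavior of a pair of levels is governed by the function

$$w(u):=\frac1\pi\big[\sin(\pi\tau)\,u^\tau-\beta\sin(\pi s)\,u^s\big],\qquad u>0.\tag{2}$$

**Definition 2 (Merging pair).** *The pair $(\tau,s)$ is merging when $w(u)>0$ for all sufficiently small $u$.*

Equivalently, the smallest non-integer level is $\tau$ with $\lfloor\tau\rfloor$ even, or $s$ with $\lfloor s\rfloor$ odd. The condition does not involve $\beta$, $\epsilon$, $d$ or $B$. It holds for every pair with $0<\tau<1$ and $s>\tau$, and for $\tau\in\{0,1\}$ with $1<s<2$.

**Theorem 1 (Merging).** *For a merging pair there is a constant $C$ with the following property. For every $N$, every stable configuration and every $m\in(0,1]$, the number of lines of mass at least $m$ is at most*

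$$C\log^{d-1}(e/m).\tag{3}$$

*In particular, every stable configuration occupies at most $C\log^{d-1}(eN)$ lines, and its entropy is bounded independently of $N$. These bounds hold for the limit of the batch flow from almost every initialization.*

The theorem is a lower bound on the error of instance discrimination. Any rule that identifies a uniformly random image from its limiting representation errs with probability at least $1-2C\log^{d-1}(eN)/N$.

**The batch causes the merging.** Under a population memory the energy is $\operatorname{tr}H\big((\Sigma+\epsilon I)/(1+d\epsilon)\big)$. For $s>\tau$, the function $H$ is convex on $[\lambda_\varnothing,1]$ once $\beta s\lambda_\varnothing^{s-\tau}\ge\tau$, which always holds at $\tau=0$. Every isotropic configuration is then a global minimizer by Jensen's inequality. When $d$ divides $N$, a union of generic orthonormal bases is such a configuration, and its entropy is $\log N$.

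The restriction on the levels in Theorem 1 cannot be removed.

**Theorem 2 (Spreading).** *Let $\tau=0$ and $0<s<1$, and let $\omega$ be the uniform distribution on the sphere. For every even polynomial $\phi$ there is a constant $C_\phi$ such that every stable configuration satisfies*

$$\Big|\int\phi\,d\mu-\int\phi\,d\omega\Big|\le C_\phi N^{-1/2}.$$

*The smallest entropy of a stable configuration tends to infinity with $N$.*

The pair $(0,1)$ thus lies on the boundary of both regimes. For every $t\in(0,1)$, the pair $(0,1-t)$ spreads, while $(0,1+t)$ and $(t,1)$ merge.

### 3.3 THE INTERACTION FORM

A *perturbation* is a linear functional on even smooth functions of the form $\ell(\phi)=\sum_j\langle\nabla\phi(y_j),v_j\rangle$, with finitely many unit vectors $y_j$ and tangent vectors $v_j\perp y_j$. It annihilates constants and acts on tensors entrywise. Its size on polynomials of degree at most $2n$ is measured by

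$$\|\ell\|_n^2:=\sum_{k=1}^n\|\ell(x^{\otimes2k})\|^2.$$

The *interaction form* describes how two moving members of a batch affect each other:

$$Q_\mu(\ell):=(\ell\otimes\ell)\,k_\mu,\qquad k_\mu(x,y):=B(B-1)\int\Phi(x,y,x_3,\dots,x_B)\,d\mu^{\otimes(B-2)}.$$

**Proposition 1 (Sign of the interaction).** *The constants $c_n>0$ and the functions below are independent of $\mu$.*

***(i)*** *For a merging pair there are even smooth functions $\phi_1,\dots,\phi_K$ such that $Q_\mu(\ell)\le-c_n\|\ell\|_n^2$ for every $n$ and every perturbation that annihilates them.*

***(ii)*** *For $\tau=0$ and $0<s<1$, every perturbation satisfies $Q_\mu(\ell)\ge c_n\|\ell\|_n^2$ for every $n$.*

For a merging pair, the interaction therefore destabilizes every perturbation that preserves $K$ statistics. Any $K+1$ occupied lines can be moved so as to preserve them. Stability then requires one of these lines to be held by the curvature of the potential that the configuration generates. This potential is analytic, and an analytic function has few critical points of appreciable curvature.

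Appendix B proves Proposition 1, Appendix C proves Theorem 1, and Appendix D proves Theorem 2.

## 4 AN EXACTLY SOLVABLE RANGE OF LEVELS

Theorem 1 is informative when $N$ is large compared with the other parameters. The following example has no such restriction.

**Proposition 2 (Merging at full rank).** *Let $0\le\tau\le1\le s\le2$, with at least one level not an integer. Draw batches with replacement, let $d$ divide $N$, and assume*

$$H(\lambda_\varnothing+2\alpha)-2H(\lambda_\varnothing+\alpha)+H(\lambda_\varnothing)>0.\tag{4}$$

*The global minimizers of $\mathcal E_N$ are exactly the configurations with $N/d$ images on each of $d$ orthogonal lines. The batch flow converges to one of them from a non-empty open set of initializations.*

**The condition holds at the parameters used in training.** Condition (4) always holds at $\tau=0$. At $(1/2,1)$ it holds when $B(1+d\epsilon)\le3\beta^2$. The weighted runs of Anonymous (2026) use $d=2048$, $\epsilon=10^{-4}$ and $(B,\beta)\in\{(512,20),(256,20),(256,40),(2048,40)\}$. All four settings satisfy this inequality.

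**The diagnostics do not detect merging.** These minimizers have $\Sigma=I/d$ and coinciding views. Their effective rank, positive-pair cosine and shared fraction all take the largest possible value. Yet they contain at most $2d$ distinct representations.

Appendix E proves the statements of this section.

## 5 CONCLUSION

In the free-point model with coinciding views, estimating the memory on a batch changes which configurations are stable. When the positive is retrieved at a level in $(0,1)$, no positive interval, weight, positivization or fixed batch size $B\ge2$ lets the entropy of a stable configuration grow with the dataset. At level zero it does grow when the interval lies in $(0,1)$. A guarantee that images stay distinct therefore needs more than the second moment. Appendix F lists what remains open.

## A NOTATION AND VARIATIONS OF THE ENERGY

We identify a line with either of its unit vectors and put $\operatorname{dist}(x,y):=(1-\langle x,y\rangle^2)^{1/2}$.

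**One form for both sampling schemes.** We can write $\mathcal E_N=\int\Phi_N\,d\mu^{\otimes B}$ with a symmetric kernel $\Phi_N$ that is even in each argument. With replacement, $\Phi_N=\Phi$. Without replacement, inclusion–exclusion over coinciding indices gives

$$\Phi_N=\Phi+\sum_{\mathcal P}\theta_{N,\mathcal P}\Phi_{\mathcal P},\qquad|\theta_{N,\mathcal P}|\le C/N.\tag{5}$$

Here $\mathcal P$ ranges over the partitions of $\{1,\dots,B\}$. The kernel $\Phi_{\mathcal P}$ is obtained by identifying the arguments of $\Phi$ within each block and symmetrizing. Indeed, a partition with $b$ blocks enters with a fixed integer multiple of $N^b/[N(N-1)\cdots(N-B+1)]$. This coefficient is $1+O(1/N)$ for $b=B$ and $O(1/N)$ otherwise.

**The potential.** Put $U(x):=B\int\Phi_N(x,x_2,\dots,x_B)\,d\mu^{\otimes(B-1)}$. Since $F\succeq\lambda_\varnothing I$, the kernel $\Phi$ is real analytic on $(\mathbb R^d)^B$. It extends holomorphically to a complex neighborhood of the compact set $(\mathbb S^{d-1})^B$. By (5), *$U$ extends holomorphically to a fixed complex neighborhood of the sphere, with a bound independent of $N$ and $\mu$.*

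**First and second variations.** Define $\tilde k_\mu$ and $\tilde Q_\mu$ as $k_\mu$ and $Q_\mu$, with $\Phi_N$ in place of $\Phi$. By (5), each derivative of $\tilde k_\mu-k_\mu$ is $O(1/N)$ on the product of two unit balls. Move each $z_i$ along a geodesic with velocity $v_i$, and put $\ell_v(\phi):=\frac1N\sum_i\langle\nabla\phi(z_i),v_i\rangle$. The chain rule gives

$$\mathcal E_N'=\ell_v(U),\qquad \mathcal E_N''=\frac1N\sum_i\nabla^2U(z_i)[v_i,v_i]+\tilde Q_\mu(\ell_v),\tag{6}$$

where $\nabla^2U$ is the Hessian on the sphere. Every occupied line of a stable configuration is therefore a critical point of $U$. We write $\kappa(x)$ for the smallest absolute value of an eigenvalue of $\nabla^2U(x)$.

## B THE SIGN OF THE INTERACTION FORM

### B.1 A REPRESENTATION BY SUMS OF SQUARES

For $M\succ0$ define

$$\xi_M(x):=\frac{M^{1/2}x}{\sqrt{1+x^\top Mx}},\qquad q_M(\ell):=\sum_{k\ge1}\frac1k\big\|\ell(\xi_M^{\otimes2k})\big\|^2.$$

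On the sphere $|\xi_M|$ is bounded away from one, so the power series in $\xi_M$ below converge together with their derivatives. For $M=\delta I$ we have $\xi_M(x)=r_0x$ on the sphere, where $r_0^2=\delta/(1+\delta)$. Hence

$$q_{\delta I}(\ell)\ge\frac{r_0^{4n}}n\|\ell\|_n^2.\tag{7}$$

Let $A:=\lambda_\varnothing I+\alpha\sum_{a\ge3}x_ax_a^\top$, with the $x_a$ drawn independently from $\mu$. Then $\lambda_\varnothing I\preceq A\preceq I$. Put $M(A,u):=\alpha(A+uI)^{-1}$ and $n_0:=\lfloor1+\max(\tau,s)\rfloor$.

**Lemma 1 (Representation).** *If a perturbation $\ell$ annihilates the even polynomials of degree at most $2n_0$, then*

$$Q_\mu(\ell)=-B(B-1)\,\mathbb E_A\int_0^\infty w(u)\,q_{M(A,u)}(\ell)\,du,\tag{8}$$

*and the integral converges absolutely. For $\tau=0$ and $0<s<1$, this holds for every perturbation.*

*Proof.* For $\lambda>0$ and non-integer $p>0$,

$$\frac{\lambda^p}p=\frac{\sin\pi p}\pi\int_0^\infty\Big[\log\Big(1+\frac\lambda u\Big)+\sum_{k=1}^{\lfloor p\rfloor}\frac{(-\lambda/u)^k}k\Big]u^{p-1}\,du.\tag{9}$$

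To check this, note that the bracket has $\lambda$-derivative $(-\lambda/u)^{\lfloor p\rfloor}/(u+\lambda)$. Then use $\int_0^\infty u^{a-1}(u+\lambda)^{-1}du=\pi\lambda^{a-1}/\sin\pi a$ with $a=p-\lfloor p\rfloor$.

Apply (9) to $F=A+\alpha xx^\top+\alpha yy^\top$ and take the trace. The traced bracket and its derivatives in $x,y$ are $O(u^{-\lfloor p\rfloor}+|\log u|)$ at zero and $O(u^{-\lfloor p\rfloor-1})$ at infinity, uniformly in $A$. So $\ell\otimes\ell$ passes under the integral.

For $k\le n_0$, $\operatorname{tr}F^k$ is an even polynomial of degree at most $2k$ in $x$, and $\ell$ annihilates it. This removes the polynomial terms of (9). It also removes the contribution of an integer level, whose sine in (2) is zero. With $M=M(A,u)$, the matrix determinant lemma gives

$$\det(F+uI)=\det(A+uI)\,(1+x^\top Mx)(1+y^\top My)\big(1-\langle\xi_M(x),\xi_M(y)\rangle^2\big).$$

After taking logarithms, only the last factor survives $\ell\otimes\ell$, and its power series gives $-q_M(\ell)$. Taking $p=1+s$ and $p=1+\tau$ yields (8). For $\tau=0$ and $0<s<1$, the only polynomial term is $\operatorname{tr}F=1$, which needs no condition on $\ell$. □

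### B.2 COMPARISON OF TWO FORMS

The weight $w$ can change sign, so (8) alone does not fix the sign of $Q_\mu$. The next lemma shows that a larger matrix dominates a smaller one once finitely many statistics are fixed. For $R>1$ put $G_n(R):=\sum_{k\ge n}(2k+1)^dR^{-4k}$, which tends to zero as $n\to\infty$.

**Lemma 2 (Comparison).** *Let $M,M'\succ0$ and $n\ge1$, and suppose that $\ell(\xi_M^{\otimes2k})=0$ for $1\le k<n$. Then*

$$q_{M'}(\ell)\le C\,G_n(R)\,q_M(\ell)\tag{10}$$

*in each of the following cases.*

***(i)*** *$M'+\delta I\preceq M\preceq bI$ with $\delta>0$. Here $C$ and $R>1$ depend only on $\delta$ and $b$.*

***(ii)*** *$M=\delta I$ and $1<R\le r_0/(2\|M'\|^{1/2})$. Here $C$ is an absolute constant.*

*Proof.* Suppose first that there is an odd holomorphic map $\psi$ near the ball $\{\zeta\in\mathbb C^d:|\zeta|\le R\}$, with $|\psi|\le r<1$ on the ball and $\xi_{M'}=\psi\circ\xi_M$ on the sphere. The map

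$$\Psi(\zeta):=\big(j^{-1/2}\psi(\zeta)^{\otimes2j}\big)_{j\ge1}$$

is even and holomorphic with values in a Hilbert space. It satisfies $\Psi(0)=0$ and $\|\Psi\|^2\le C_r:=-\log(1-r^4)$. Write its homogeneous expansion as $\sum_{k\ge1}L_k\zeta^{\otimes2k}$, with $L_k$ linear on symmetric tensors. Cauchy's estimate gives $\|L_k\zeta^{\otimes2k}\|^2\le C_rR^{-4k}$ for $|\zeta|=1$.

The average of $\zeta^{\otimes2k}(\zeta^{\otimes2k})^*$ over the complex unit sphere is the projection onto the symmetric tensors, divided by their dimension. That dimension is at most $(2k+1)^{d-1}$. Hence $\|L_k\|^2\le C_r(2k+1)^{d-1}R^{-4k}$. By the Cauchy–Schwarz inequality,

$$q_{M'}(\ell)=\Big\|\sum_{k\ge n}L_k\,\ell(\xi_M^{\otimes2k})\Big\|^2\le\Big(\sum_{k\ge n}k\|L_k\|^2\Big)q_M(\ell)\le C_rG_n(R)\,q_M(\ell).$$

It remains to construct $\psi$.

(i) Put $\theta:=1-\delta/(1+b)$ and $D:=\theta(I+M)-(I+M')$, so that $D\succeq0$. With $y:=M^{-1/2}\zeta$, define

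$$\psi(\zeta):=\frac{M'^{1/2}y}{\sqrt{\theta-y^\top Dy}}.$$

If $\zeta=\xi_M(x)$ with $|x|=1$, then $y^\top(I+M)y=1$. The radicand is then $y^\top(I+M')y$, which gives $\psi(\zeta)=\xi_{M'}(x)$. For complex $\zeta$,

$$\operatorname{Re}(\theta-y^\top Dy)\ge\theta-y^*Dy\ge\Big[\theta(1-|\zeta|^2)+\frac{1-\theta}b|\zeta|^2\Big]+y^*M'y.$$

The bracket is positive for $|\zeta|\le1$. It is therefore at least some $\delta'>0$ on a ball of some radius $R>1$, both depending only on $\delta$ and $b$. The principal square root is holomorphic there. Since $y^*M'y\le|\zeta|^2$, we get $|\psi|^2\le R^2/(\delta'+R^2)<1$.

(ii) Take $\psi(\zeta):=\xi_{M'}(\zeta/r_0)$. For $|\zeta|\le R$ the numerator has norm at most $1/2$ and the radicand has real part at least $3/4$. So $|\psi|^2\le1/3$. □

### B.3 PROOF OF PROPOSITION 1

(i) Choose $u_0>0$ with $w>0$ on $(0,u_0]$. Choose a finite $u_0/8$-net $A_1,\dots,A_J$ of $\{A:\lambda_\varnothing I\preceq A\preceq I\}$ in operator norm. Put

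$$\delta:=\frac{\alpha u_0}{8(1+u_0)^2},\qquad M_0:=\delta I,\qquad M_j:=M(A_j,u_0/2).$$

Given $A$, pick $j$ with $\|A-A_j\|\le u_0/8$. Then $A+uI\preceq A_j+\frac38u_0I$ for $u\le u_0/4$, and $A+uI\succeq A_j+\frac78u_0I$ for $u\ge u_0$. Inversion reverses the order, so

$$M_j+\delta I\preceq M(A,u)\quad(u\le u_0/4),\qquad M(A,u)+\delta I\preceq M_j\quad(u\ge u_0).$$

Also $M_0+\delta I\preceq M_j$, and all these matrices are at most $(\alpha/\lambda_\varnothing)I$.

For an integer $n_1>n_0$ to be chosen, let $\phi_1,\dots,\phi_K$ be the entries of $\xi_{M_i}^{\otimes2k}$ for $0\le i\le J$ and $1\le k<n_1$. Let $\ell$ annihilate them. The conditions with $i=0$ make Lemma 1 applicable. Lemma 2(i) with $n=1$ gives

$$q_{M_0}(\ell)\le Cq_{M_j}(\ell),\qquad\int_0^{u_0}w(u)\,q_{M(A,u)}(\ell)\,du\ge c\,q_{M_j}(\ell),\tag{11}$$

with constants independent of $n_1$ and $A$.

Put $u_1:=\max(u_0,16\alpha/r_0^2)$. For $u_0\le u\le u_1$, Lemma 2(i) gives $q_{M(A,u)}(\ell)\le CG_{n_1}(R)\,q_{M_j}(\ell)$. For $u\ge u_1$ we have $\|M(A,u)\|\le\alpha/u$. Lemma 2(ii) with radius $2\sqrt{u/u_1}$ then gives

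$$q_{M(A,u)}(\ell)\le CG_{n_1}(2)\,(u_1/u)^{2n_0+2}\,q_{M_0}(\ell).$$

Since $|w(u)|\le Cu^{n_0}$ on this range,

$$\int_{u_0}^\infty|w(u)|\,q_{M(A,u)}(\ell)\,du\le C\big[G_{n_1}(R)+G_{n_1}(2)\big]q_{M_j}(\ell).$$

Fix $n_1$ so large that this is at most half the lower bound in (11). The whole integral in (8) is then at least $c\,q_{M_0}(\ell)$ for every $A$. Averaging over $A$ and using (7) proves (i).

(ii) Here $w<0$ everywhere. For $u\le1$ we have $M(A,u)\succeq(\alpha/2)I$, so Lemma 2(i) with $n=1$ gives $q_{M(A,u)}\ge c\,q_{(\alpha/4)I}$. Now apply (8) and (7). □

## C COUNTING THE OCCUPIED LINES

Throughout this appendix the pair is merging, $K\ge1$ is given by Proposition 1(i), and $L:=4K$.

### C.1 STABILITY REQUIRES CURVATURE

**Lemma 3 (Curvature among $K+1$ lines).** *There are constants $N_0$ and $c_0\in(0,1]$ with the following property. Let $N\ge N_0$, and let $y_0,\dots,y_K$ be distinct lines of mass at least $m>0$ in a stable configuration. Put $\delta_j:=\min_{i\ne j}\operatorname{dist}(y_i,y_j)$. Then $\kappa(y_j)\ge c_0m\,\delta_j^L$ for some $j$.*

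*Proof.* Let $e_j$ be a unit eigenvector of $\nabla^2U(y_j)$ whose eigenvalue has absolute value $\kappa(y_j)$. There are $K$ functions $\phi_i$ and $K+1$ lines. So some non-zero $a\in\mathbb R^{K+1}$ makes

$$\ell(\phi):=\sum_ja_j\langle\nabla\phi(y_j),e_j\rangle$$

annihilate every $\phi_i$. Let $m_j$ be the mass of $y_j$. Give the images at $\pm y_j$ the velocity $\pm a_je_j/m_j$ and hold the others fixed. Then $\ell_v=\ell$, and stability with (6) gives

$$0\le\sum_j\frac{a_j^2\kappa(y_j)}m+\tilde Q_\mu(\ell).\tag{12}$$

Put $n:=2K+1$. Proposition 1(i) gives $Q_\mu(\ell)\le-c\|\ell\|_n^2$. We first transfer this bound to $\tilde Q_\mu$, which is needed only without replacement.

We use Kergin interpolation (Kergin, 1980; Micchelli, 1980). For any $p+1$ nodes in the unit ball, with repetitions allowed, a function $\phi\in C^p$ has a polynomial interpolant of degree at most $p$ that also matches its gradient at every repeated node. Micchelli's formula expresses it through integrals of derivatives of $\phi$ over simplices. Its coefficients are therefore at most $C_{p,d}\|\phi\|_{C^p}$, uniformly in the nodes.

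Take each of the nodes $\pm y_j$ twice. For even $\phi$, the even part of the interpolant has degree at most $2n$ and the same gradients as $\phi$ at the nodes. Hence $|\ell(\phi)|\le C\|\phi\|_{C^{4K+3}}\|\ell\|_n$. Applying this in each variable of $\tilde k_\mu-k_\mu$ gives

$$|\tilde Q_\mu(\ell)-Q_\mu(\ell)|\le\frac CN\|\ell\|_n^2.$$

For a suitable $N_0$ it follows that $\tilde Q_\mu(\ell)\le-c\|\ell\|_n^2$.

Now consider the even polynomial

$$P_j(x):=\langle x,y_j\rangle\langle x,e_j\rangle\prod_{i\ne j}\big(1-\langle x,y_i\rangle^2\big).$$

It has degree at most $2n$ and bounded coefficients. Its gradient on the sphere vanishes at $y_i$ for $i\ne j$, so $\ell(P_j)=a_j\prod_{i\ne j}\operatorname{dist}(y_i,y_j)^2$. Thus $\|\ell\|_n^2\ge c\sum_ja_j^2\delta_j^{4K}$. Substituting into (12) gives

$$\sum_ja_j^2\big[\kappa(y_j)/m-c_0\delta_j^L\big]\ge0.$$

Since $a\ne0$, one of the brackets is non-negative. □

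### C.2 FEW CRITICAL POINTS HAVE CURVATURE

**Lemma 4 (Counting critical lines).** *For every line $y$ and every $\eta\in(0,1]$, at most $C\log^{d-1}(e/\eta)$ critical lines $x$ of $U$ satisfy $\kappa(x)\ge\eta\operatorname{dist}(x,y)^L$.*

*Proof.* Around a unit vector $p$, use the chart $t\mapsto(p+t)/\sqrt{1+t^\top t}$ on $p^\perp\cong\mathbb R^{d-1}$, and write $f$ for $U$ in this chart. By Appendix A there is a constant $\rho\in(0,1/16)$ such that $f$ is holomorphic and bounded by $C$ on the complex ball of radius $8\rho$. Let $f_k$ be its Taylor polynomial of degree $k$ at zero. Cauchy's estimates give

$$|\nabla(f-f_k)(t)|+\|\nabla^2(f-f_k)(t)\|\le C\big(|t|/4\rho\big)^{k-1}\qquad(|t|\le2\rho).\tag{13}$$

Fix $\eta'\in(0,1]$. Call a real critical point $t$ of $f$ *good* when $0<|t|\le\rho$ and the smallest singular value of $\nabla^2f(t)$ is at least $\sigma_t:=\eta'|t|^L$. We count the good points.

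Put $r_t:=c_1\sigma_t$. The third derivatives of $f$ are bounded on the ball of radius $3\rho$. For a small constant $c_1$ we therefore have $r_t\le|t|$ and

$$\|\nabla^2f(t')-\nabla^2f(t)\|\le\sigma_t/4\qquad(|t'-t|\le2r_t).$$

So $\nabla f$ is injective on the closed ball of radius $2r_t$ around a good point $t$. The closed balls of radius $r_t$ around distinct good points are then disjoint. If two of them met, the double of the larger would contain both centers.

On the ball of radius $r_t$ around $t$, and for $k>2L$, the right side of (13) is at most

$$C\big(|t|/2\rho\big)^{k-1}\le C2^{-k}|t|^{2L}.$$

Since $\sigma_tr_t=c_1\eta'^2|t|^{2L}$, a single degree $k\le C\log(e/\eta')$ makes this at most $\sigma_tr_t/4$ for all good points at once. The map

$$t'\mapsto t'-\nabla^2f(t)^{-1}\nabla f_k(t')$$

is then a $\frac12$-contraction on the ball and moves its center by at most $r_t/4$. Its fixed point is a zero of $\nabla f_k$. This zero is non-degenerate, because $\|\nabla^2f_k-\nabla^2f(t)\|\le\sigma_t/2$ on the ball.

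Distinct good points thus give distinct non-degenerate zeros of $d-1$ polynomials of degree at most $k-1$ in $d-1$ variables. By Bézout's theorem there are at most $(k-1)^{d-1}$ of them.

At a critical point with $|t|\le\rho$, the smallest singular value of $\nabla^2f$ is at least $c\kappa$. Take $\eta'=c\eta$ with $c$ small. A line of the statement with $0<\operatorname{dist}(x,y)\le\rho/2$ is then good in the chart around $y$. A line of the statement with $\operatorname{dist}(x,y)>\rho/2$ has $\kappa(x)\ge\eta(\rho/2)^L$. In a fixed finite cover by charts of radius $\rho$, it is either the center of a chart or a good point of one. Summing over the charts proves the lemma. □

### C.3 PROOF OF THEOREM 1

For $N<N_0$, bound (3) holds with $C=N_0$. Let $N\ge N_0$, let $X$ be the set of lines of mass at least $m$, and put $\eta:=c_0m$. Say that $y$ *covers* $x$ when $\kappa(x)\ge\eta\operatorname{dist}(x,y)^L$. Every line covers itself.

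Select $y_0,y_1,\dots$ from $X$ greedily. At each step take a line of smallest $\kappa$ among those that no earlier selection covers. For $i<j$ this gives

$$\kappa(y_i)\le\kappa(y_j)<\eta\operatorname{dist}(y_i,y_j)^L.$$

If $K+1$ lines were selected, each of them would satisfy $\kappa(y_j)<\eta\delta_j^L$, contrary to Lemma 3. So at most $K$ lines cover all of $X$. By Lemma 4 each covers at most $C\log^{d-1}(e/\eta)$ critical lines, which proves (3).

Taking $m=1/N$ bounds the number of occupied lines. Order their masses as $m_1\ge m_2\ge\cdots$. Taking $m=m_j$ in (3) gives

$$m_j\le\exp\big(1-(j/C)^{1/(d-1)}\big).$$

Since $m\log(1/m)\le\sqrt m$ on $(0,1]$, the entropy is bounded by a convergent series that does not depend on $N$. The statement about the flow follows from Section 3.1. □

## D SPREADING AT LEVEL ZERO

*Proof of Theorem 2.* Move one image $z_i$ with a unit velocity $v$. The interaction term in (6) is $O(N^{-2})$, so stability gives $\nabla^2U(z_i)[v,v]\ge-C/N$.

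Let $X_{ab}:=x_a\partial_b-x_b\partial_a$ generate the rotations of a coordinate plane, and move every image along this field. The associated perturbation is $\ell_{ab}(\phi)=\int X_{ab}\phi\,d\mu$. The energy is invariant under rotations and the configuration is critical, so the Hessian vanishes in this direction. Equation (6) gives $\tilde Q_\mu(\ell_{ab})\le C/N$, and hence $Q_\mu(\ell_{ab})\le C/N$. By Proposition 1(ii),

$$\|\ell_{ab}\|_n\le C_nN^{-1/2}\qquad\text{for every }n.$$

The Laplacian on the sphere is $\sum_{a<b}X_{ab}^2$. For a spherical harmonic $Y$ of degree $2k\ge2$ we therefore have

$$2k(2k+d-2)\Big|\int Y\,d\mu\Big|=\Big|\sum_{a<b}\ell_{ab}(X_{ab}Y)\Big|\le C_YN^{-1/2}.$$

On the sphere, an even polynomial is its mean under $\omega$ plus finitely many such harmonics. This proves the first claim.

The mass of a line $y$ is at most $\int\langle x,y\rangle^{2k}d\mu\le\int\langle x,y\rangle^{2k}d\omega+C_kN^{-1/2}$, uniformly in $y$. Letting $N\to\infty$ and then $k\to\infty$ shows that the largest mass $m_1$ tends to zero, uniformly over stable configurations. The entropy is at least $\log(1/m_1)$. □

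## E THE EXACTLY SOLVABLE RANGE

*Proof of Proposition 2.* With replacement, $\mathcal E_N=\mathcal E(\mu):=\int\Phi\,d\mu^{\otimes B}$. Let $(\nu_j,e_j)$ be the eigenpairs of $\Sigma$, and put $\mu^\circ:=\sum_j\nu_j\delta_{e_j}$. We write $\mathbb E_\circ$ for the expectation over batches from $\mu^\circ$, which has the same second moment as $\mu$.

**Moments.** Put $S:=\sum_ax_ax_a^\top$, so that $\operatorname{tr}S=B$. Grouping terms by their coinciding indices gives

$$\mathbb E\operatorname{tr}S^2=B+B(B-1)\operatorname{tr}\Sigma^2,$$

$$\mathbb E\operatorname{tr}S^3=B+3B(B-1)\operatorname{tr}\Sigma^2+B(B-1)(B-2)\operatorname{tr}\Sigma^3.$$

So $\mathbb E\operatorname{tr}F^k=\mathbb E_\circ\operatorname{tr}F^k$ for $k\le3$. In the fourth moment only the index patterns $abab$, $abac$ and $baca$ depend on more than $\Sigma$. For independent $x,y$ drawn from $\mu$,

$$\begin{aligned}\frac{\mathbb E_\circ\operatorname{tr}F^4-\mathbb E\operatorname{tr}F^4}{\alpha^4B(B-1)}&=\mathbb E\big[\langle x,y\rangle^2-\langle x,y\rangle^4\big]\\&\quad+2(B-2)\,\mathbb E\big[x^\top\Sigma^2x-(x^\top\Sigma x)^2\big].\end{aligned}\tag{14}$$

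Both terms are non-negative. The first vanishes only when the occupied lines are pairwise orthogonal.

**Comparison with the eigenbasis.** Independent bounded symmetric random matrices $X_a$ satisfy

$$\mathbb E\operatorname{tr}\exp\sum_aX_a\le\operatorname{tr}\exp\sum_a\log\mathbb Ee^{X_a}$$

(Tropp, 2012, Lemma 3.4). For $X_a=-t\alpha x_ax_a^\top$ we have $\mathbb Ee^{X_a}=I-(1-e^{-t\alpha})\Sigma$, and the inequality is an equality under $\mu^\circ$. Hence

$$\Gamma_0(t):=\mathbb E_\circ\operatorname{tr}e^{-tF}-\mathbb E\operatorname{tr}e^{-tF}\ge0\qquad(t>0).$$

For non-integer $p\in(1,3)$, the Gamma function satisfies

$$\Gamma(-p)\lambda^p=\int_0^\infty\Big[e^{-t\lambda}-\sum_{k=0}^{\lfloor p\rfloor}\frac{(-t\lambda)^k}{k!}\Big]t^{-p-1}dt.$$

The polynomial terms agree under $\mu$ and $\mu^\circ$, so

$$\mathbb E_\circ\operatorname{tr}F^p-\mathbb E\operatorname{tr}F^p=\frac1{\Gamma(-p)}\int_0^\infty\Gamma_0(t)\,t^{-p-1}dt.$$

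The number $\Gamma(-p)$ is positive for $1<p<2$ and negative for $2<p<3$. Applying this to each non-integer value among $p=1+\tau$ and $p=1+s$ gives $\mathcal E(\mu)\ge\mathcal E(\mu^\circ)$. Equality forces $\Gamma_0\equiv0$. Its fourth derivative at zero then vanishes, and by (14) the occupied lines are orthogonal.

**The masses.** We have $\mathcal E(\mu^\circ)=\sum_jH_B(\nu_j)$, where $H_B(\nu):=\mathbb E\,H(\lambda_\varnothing+\alpha\operatorname{Bin}(B,\nu))$ is a Bernstein polynomial. Its second derivative is $B(B-1)$ times an average of the second differences of $k\mapsto H(\lambda_\varnothing+\alpha k)$.

The function $H''(\lambda)=\beta s\lambda^{s-1}-\tau\lambda^{\tau-1}$ is non-decreasing, so (4) makes all these differences positive. Thus $H_B$ is strictly convex, and

$$\mathcal E(\mu)\ge dH_B(1/d),$$

with equality exactly for $d$ orthogonal lines of equal mass. Such configurations exist because $d$ divides $N$.

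An analytic function on a compact analytic manifold has finitely many critical values. Every trajectory whose initial energy is close enough to the minimum therefore converges to a global minimizer. □

**Checking condition (4).** At $\tau=0$ the function $H$ is strictly convex. At $(1/2,1)$, the second difference of $\lambda^{3/2}$ decreases with its base point. The left side of (4) is therefore at least $\beta\alpha^2-\frac23(2^{3/2}-2)\alpha^{3/2}$. This is positive when $\beta^2\alpha\ge1/3$, that is, when $B(1+d\epsilon)\le3\beta^2$.

## F LIMITATIONS

**The model.** The results concern free points, coinciding views and the update averaged over batches. An encoder, view differences and the noise of a finite step size lie outside the analysis. The pair $(1/2,1)$ is the least accurate spectral pair with a non-zero interval in Table 1 of Anonymous (2026), but we do not show that merging is the cause.

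**Constants and time.** We do not estimate the constant of Theorem 1 or the time that the flow needs to converge. At $d=2048$ the bound on the number of lines says nothing for practical $N$. Proposition 2 applies at such sizes, but it describes only the global minimizers.

**The number of lines.** Whether $O(\log^{d-1}N)$ can be replaced by a constant remains open.

**The remaining levels.** Theorems 1 and 2 decide whether the entropy is bounded for all pairs with $0\le\tau<1$ and $\tau<s<2$ other than $(0,1)$. At $(0,1)$ the energy is an increasing affine function of $\operatorname{tr}\Sigma^2$, so every isotropic configuration is stable. We do not classify the non-merging pairs outside this range.
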